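\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mom}[1]{\langle#1\rangle}

\title{Noise2Stein: Closing the Gap to Supervised Denoising\\ under Unknown Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Denoisers trained on single noisy images are generally expected to fall short of supervised ones unless the noise model is supplied. We prove that a small amount of redundancy in the clean images removes this gap. Every pixel may have its own unknown, signal-dependent, zero-mean noise, taken from a nonparametric class that contains the compositions of additive, multiplicative and Poisson noises. Suppose that the clean images are bounded, and that any $d+1$ pixels can be recovered from the others by unknown polynomials whose monomials involve at most $d$ pixels. Then the distribution of the noisy images determines the joint distribution of noisy and clean images, and hence the optimal supervised denoiser. For $d=1$, two linear constraints on the whole image suffice, whatever its size. The threshold is exact: for every $d$, the statement fails with $d$ pixels in place of $d+1$. The proof yields \textit{Noise2Stein}, a self-supervised upper bound on the supervised loss that becomes tight as the sample grows and whose minimizers approach the minimum mean squared error.
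\end{abstract}

\section{Introduction}

With enough pairs of noisy and clean images, supervised training approaches the minimum mean squared error (MMSE) denoiser. Two independent noisy copies of each image do as well~\cite{n2n}. In many applications, however, each image is recorded only once.

Methods for this setting differ in what they know about the noise. When the noise model is given, identities of Stein type express the supervised loss through noisy data~\cite{stein,raphan}. When the noise is only known to be zero-mean and independent across pixels, the standard approach hides each pixel from its own prediction~\cite{n2v,n2s,laine}. This restriction, called $\mathcal{J}$-invariance, discards useful information.

Xie, Wang and Ji~\cite{n2same} removed the restriction in \textit{Noise2Same} by minimizing an upper bound on the supervised loss. They aimed at noise that is unknown, inconsistent across the data, or composed of several types. Their experiments still showed a gap to supervised training, and they suggested that supervision implicitly carries information about the noise. Later work describes the gap as a trade-off between robustness and expressivity~\cite{unsure,survey}. It is therefore natural to ask whether this information is really absent from the noisy images.

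In this work, we show that it is present once the clean images are slightly redundant, and we find the exact amount of redundancy required. If holes of $d+1$ pixels can be filled by polynomial rules with interactions of order $d$, then the noisy distribution determines the image prior and all the noise channels (Theorem~\ref{t:id}). The rules need not be known, and no genericity is assumed. Holes of $d$ pixels do not suffice (Theorem~\ref{t:sharp}). The proof shows that a system of invariance equations, which involves noisy data only, determines the Stein identities of the unknown noise (Theorem~\ref{t:eq}). From these equations we build an asymptotically tight self-supervised bound (Theorem~\ref{t:bound}). Our results concern what can be learned from noisy data. We make no claim of computational efficiency.

\section{Background and Related Studies}\label{s:bg}

\paragraph{Self-Supervised Denoising.}
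Let $\y\in\R^m$ be the clean image and $\x\in\R^m$ the noisy one. A \emph{model} is a joint law of $(\x,\y)$ with finite moments of all orders, under which the $x_j$ are independent given $\y$, the conditional law of $x_j$ depends only on $j$ and $y_j$, and $\E[x_j|y_j]=y_j$. The supervised loss
\[
\mathcal R(f)=\E\norm{f(\x)-\y}^2
\]
is minimized by the MMSE denoiser $f^*(\x)=\E[\y|\x]$. Some assumption on $\y$ is needed to learn $f^*$, because any noisy distribution is also explained by $\y=\x$.

Several methods learn part of the noise model along with the denoiser~\cite{laine,ollion,unsure,l2r}, and the diffraction limit has been used to improve blind-spot networks~\cite{gonch}. In information theory, channel uncertainty is handled by minimax denoising~\cite{gemelos}, or by assuming that the noisy law determines the joint law~\cite{frey}. We prove this last property for a large nonparametric class.

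\paragraph{Identification of Unknown Noise.}
Two lines of work are closest to ours. The first assumes that the noise is additive and independent of the signal. It runs from Kotlarski's lemma~\cite{kotlarski} to the theorem of Gassiat, Le~Corff and Leh\'ericy~\cite{gassiat}, who need only light tails and a dependence condition on the signal. These arguments factor characteristic functions, and do not cover noise such as photon counting.

The second line allows signal-dependent noise but requires three conditionally independent views of the latent variable~\cite{kruskal,allman,hu,zheng}. Applied to an image, these results need at least two disjoint groups of pixels that each determine it, so at least half of the pixels must be redundant. Our theorem allows signal-dependent noise on images with $m-2$ degrees of freedom. In exchange, it imposes the algebraic conditions of Section~\ref{s:pos}.

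\paragraph{Sources of the Techniques.}
Describing a known noise by an operator acting on the denoiser goes back to Robbins and Stein~\cite{robbins,stein}; see Raphan and Simoncelli~\cite{raphan}. Our use of commutators is inspired by arguments about quantum codes~\cite{eastin,bravyi} and redundant records~\cite{riedel}. Vanishing iterated commutators of differential operators are a classical tool for the Weyl algebra and the bispectral problem~\cite{dixmier,dg}. Our main counterexample uses the summation formula behind the MacWilliams identities~\cite{ms}.

\section{Analysis of the Gap to Supervised Denoising}

\subsection{Redundant Images: Does Supervision Carry Extra Information?}\label{s:pos}

We first specify the class of noises.

\begin{definition}
The noise is \textbf{regular} if, for every pixel $j$ and every $k\ge1$, the moment $\E[x_j^k|y_j]$ is almost surely a polynomial in $y_j$, and $y_j^k=\E[u(x_j)|y_j]$ almost surely for some polynomial $u$.
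\end{definition}

The noise is regular whenever $\E[x_j^k|y_j]$ is a polynomial of degree $k$ with positive leading coefficient for each $k$. Subject to finite moments and unbiasedness, this holds for additive noise of any distribution, for multiplication by any independent nonnegative factor, and for scaled or compound Poisson noise. The property is preserved by composition and by mixing with fixed weights. Thus speckle, rescaled dropout, photon noise and read noise can be combined freely, and differently at each pixel.

If $y_j$ takes finitely many gray levels, every function of $y_j$ is a polynomial. In that case any linearly independent noise laws with exponential tails are regular.

Next we specify the redundancy. A polynomial has \emph{order} at most $d$ if each of its monomials involves at most $d$ distinct variables. Its degree is unrestricted.

\begin{definition}
For $1\le h\le m$, the clean image is \textbf{$(d,h)$-redundant} if, for every set $J$ of $h$ pixels and every $j\in J$, there is a polynomial $q_{j,J}$ of order at most $d$ such that $y_j=q_{j,J}(\y_{J^c})$ almost surely. We call the $q_{j,J}$ inpainting rules.
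\end{definition}

The following examples show how little this asks.
\begin{itemize}
\item \emph{Two linear constraints.} If $H\y$ is constant for a $2\times m$ matrix $H$ whose $2\times2$ minors are all nonzero, then $\y$ is $(1,2)$-redundant.
\item \emph{Band-limited images.} Suppose that the discrete Fourier transform of $\y$ vanishes at three frequencies $\omega$, $\omega+(1,0)$ and $\omega+(0,1)$. No nonzero image supported on two pixels has this property, so $\y$ is $(1,2)$-redundant.
\item \emph{Curved manifolds.} Let $m$ be even and let $\bm s$ lie in a generic subspace of codimension six. Put $y_{2i-1}=s_{2i-1}$ and $y_{2i}=s_{2i}+s_{2i-1}^2$. A hole of three pixels hides at most six coordinates of $\bm s$, which can be recovered linearly from the others. Hence $\y$ is $(2,3)$-redundant.
\end{itemize}

\begin{theorem}\label{t:id}
Let $d\ge1$. Consider two models with regular noise and $(d,d+1)$-redundant clean images, at least one of which is bounded. Their priors, noises and inpainting rules may all differ. If they give the same law of $\x$, then they give the same law of $(\x,\y)$. In particular, they have the same MMSE denoiser and assign the same supervised loss to every denoiser.
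\end{theorem}

Appendix~\ref{a:1} contains the proof. Within this class, clean targets add no information to the distribution of the noisy images. The theorem does not require that a pixel be well predicted from its \emph{noisy} context. With two dense linear constraints, such a prediction can be nearly useless, since it accumulates the noise of all the other pixels.

\subsection{One Pixel Less: Is the Threshold Sharp?}

\begin{theorem}\label{t:sharp}
In each of the following settings, there are two models with the same law of $\x$ and different MMSE denoisers.
\begin{enumerate}
\item[(a)] For any $d\ge1$ and $m=2d$: regular noise and bounded $(d,d)$-redundant images.
\item[(b)] For any $m\ge2$: gamma speckle noise and bounded $(1,1)$-redundant images.
\item[(c)] For $m=4$: additive Gaussian noise and unbounded $(1,2)$-redundant images.
\item[(d)] For any $m\ge2$: irregular noise and bounded $(1,m-1)$-redundant images.
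\end{enumerate}
\end{theorem}

Appendix~\ref{a:2} gives the constructions. If $f^*$ and $f^{**}$ are the two MMSE denoisers, then every self-supervised method has expected excess loss at least $\frac14\E\norm{f^*(\x)-f^{**}(\x)}^2>0$ in one of the models, at every sample size.

Part (a) shows that $d+1$ is the exact threshold for every $d$. Part (b) shows that a single linear constraint is insufficient at every image size. Parts (c) and (d) adapt classical examples~\cite{reiersol,robbins} to show that neither boundedness nor regularity can simply be dropped.

\section{The Proposed Noise2Stein Method}

\subsection{Invariance Equations for the Unknown Noise}

Let $\cP$ be the space of complex polynomials in one variable $t$. For a polynomial $F$ in $t_1,\dots,t_m$ and for $u\in\cP$, write
\[
\mom{F}=\E F(\x),\qquad TF=\E[F(\x)|\y],\qquad T_ju=\E[u(x_j)|y_j].
\]
The quantities $\mom F$ are observable. Conditional independence gives
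\begin{equation}\label{e:fact}
T\Big(\prod_j u_j(t_j)\Big)=\prod_jT_ju_j .
\end{equation}
Regularity says that $T_j$ maps $\cP$ onto $\cA_j$, the space of polynomials in $y_j$ modulo almost sure equality. We can therefore choose, one monomial at a time, a linear operator $A_j$ on $\cP$ with real coefficients such that
\begin{equation}\label{e:stein}
A_j1=t,\qquad T_jA_ju=y_j\,T_ju\quad\text{for all }u\in\cP .
\end{equation}
We call any linear operator satisfying~\eqref{e:stein} a \emph{Stein operator} for pixel $j$. For example, $Au=tu-\sigma^2u'$ for Gaussian noise, and $(Au)(t)=t\,u(t-1)$ for Poisson noise.

An operator with index $j$ acts on multivariate polynomials through the variable $t_j$. Operators with different indices then commute, so $g(A)=g(A_1,\dots,A_m)$ is defined for every polynomial $g$. Equations~\eqref{e:fact} and~\eqref{e:stein} give
\begin{equation}\label{e:calc}
T\big(g(A)F\big)=g(\y)\,TF,\qquad \mom{g(A)F}=\E[g(\y)F(\x)].
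\end{equation}
In particular, every polynomial denoiser satisfies
\begin{equation}\label{e:risk}
\mathcal R(f)=\sum_{j}\mom{f_j^2-2A_jf_j+A_jt_j}.
\end{equation}

It remains to learn the operators. \textit{Noise2Same} penalizes the change in the output of the denoiser when a set $J$ is masked. We impose an invariance on the operators instead. A \emph{candidate} consists of linear operators $\hat A_j$ on $\cP$ with $\hat A_j1=t$, together with complex polynomials $\hat q_{j,J}$ of order at most $d$ in the variables outside $J$. Its \emph{invariance equations} are
\begin{equation}\label{e:inv}
\mom{\hat A_jF}=\mom{\hat q_{j,J}(\hat A)F}\qquad\text{for all }|J|=d+1,\ j\in J,\text{ and all polynomials }F .
\end{equation}
They say that the inferred correlation of a clean pixel with $F(\x)$ is unchanged when that pixel is masked and inpainted. By~\eqref{e:calc}, the true operators and rules solve them. Our key result is the converse.

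\begin{theorem}\label{t:eq}
Suppose that the noise is regular and the clean image is bounded and $(d,d+1)$-redundant. If a candidate solves~\eqref{e:inv}, then every $\hat A_j$ is a Stein operator for the true noise. Consequently, \eqref{e:risk} holds with $\hat A$ in place of $A$.
\end{theorem}

The proof is in Appendix~\ref{a:1}. It first uses redundancy to show that iterated commutators of $A_j$ and $\hat A_j$ vanish. As a result, $\hat A_j$ acts on functions of $y_j$ as a differential operator. If its order were positive, its leading coefficient could have at most one root. Boundedness, however, forces a root at each end of the range of $y_j$. The order is therefore zero, which gives~\eqref{e:stein}.

The candidate is not required to come from a probability model, or even to be real. This is what allows us to derive a rate below.

\subsection{Noise2Stein: An Asymptotically Tight Self-Supervised Bound}

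We observe $N$ independent noisy images. Fix \emph{size bounds}, meaning finite bounds on the degree and the coefficients of each polynomial $A_jt^k$ and $q_{j,J}$, and positive numbers $v_\beta\ge(\E\x^{2\beta})^{1/2}$ for all multi-indices $\beta$. We assume that the true model obeys them. They may grow arbitrarily fast with $k$ and $\beta$. Fix also $\alpha\in(0,1)$, a tolerance $\delta\ge0$, and positive weights $w_\beta$ with sum one.

Let $\theta$ list the coefficients of a candidate within the degree bounds. For a sequence $z=(z_\beta)$, let $\mom{\cdot}_z$ be the linear functional with $\mom{t^\beta}_z=z_\beta$. Let $\hat z_\beta$ be the sample mean of $\x^\beta$. Define $\Theta_N$ as the set of real pairs $(\theta,z)$ such that $\theta$ obeys the size bounds and
\begin{align}
|z_\beta-\hat z_\beta|&\le v_\beta\,(w_\beta\alpha N)^{-1/2}&&\text{for all }\beta,\label{e:conf}\\
\big|\mom{(\hat A_j-\hat q_{j,J}(\hat A))\,t^\beta}_z\big|&\le\delta\,v_\beta&&\text{for all }|J|=d+1,\ j\in J,\ |\beta|\le N.\label{e:feas}
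\end{align}
The \textit{Noise2Stein} loss of a polynomial denoiser $f$ is
\begin{equation}\label{e:loss}
\cU_N(f)=\sup_{(\theta,z)\in\Theta_N}\ \sum_j\mom{f_j^2-2\hat A_jf_j+\hat A_jt_j}_z .
\end{equation}
Only finitely many coordinates of $(\theta,z)$ enter~\eqref{e:feas} and~\eqref{e:loss}, so this is a finite polynomial optimization problem built from noisy data. We write $|f|$ for the Euclidean norm of the coefficients of $f$.

\begin{theorem}\label{t:bound}
Suppose that the noise is regular, that $\y$ is bounded, and that rules of order at most $d$ satisfy $\E(y_j-q_{j,J}(\y_{J^c}))^2\le\delta^2$ for all $|J|=d+1$ and $j\in J$. On one event of probability at least $1-\alpha$, the following hold.
\begin{enumerate}
\item[(a)] \textbf{Validity.} $\mathcal R(f)\le\cU_N(f)$ for all polynomial denoisers $f$.
\item[(b)] \textbf{Tightness.} Let $\delta=0$. For each $k$ there are $C,N_0,\gamma>0$, depending only on $k$, the model, the size bounds and the weights, such that
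\[
\cU_N(f)\le\mathcal R(f)+C(1+|f|^2)(\alpha N)^{-\gamma}\qquad\text{whenever }\deg f\le k,\ \alpha N\ge N_0 .
\]
If the rules are affine and known, and $\hat q$ is fixed to them, one can take $\gamma=1/2$.
\item[(c)] \textbf{Robustness.} Restrict to models with $\y\in[0,1]^m$ whose polynomials $T_jt^k$ also obey fixed bounds on degrees and coefficients. For each $k$ and $\varepsilon>0$ there are $\delta_0,N_0>0$, common to all these models, such that
\[
\cU_N(f)\le\mathcal R(f)+\varepsilon(1+|f|^2)\qquad\text{whenever }\deg f\le k,\ \delta\le\delta_0,\ \alpha N\ge N_0 .
\]
\end{enumerate}
Finally, let $\delta=0$ and assume $\E e^{c\norm{\x}}<\infty$ for some $c>0$. Take $\alpha=\alpha_N\to0$ with $\alpha_NN\to\infty$, and let $\hat f_N$ minimize $\cU_N$ to within $1/N$ over denoisers of degree at most $N$. Then $\mathcal R(\hat f_N)\to\mathcal R(f^*)$ in probability.
\end{theorem}

Appendix~\ref{a:3} contains the proof. Part (c) shows that the conclusion degrades continuously when the redundancy is only approximate. The case of known affine rules covers an instrument with a known frequency cutoff. There the invariance equations are linear in the unknown operators.

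\section{Comparisons with Baselines}

We compare the methods analytically, in the limit of infinite data.

A $\mathcal J$-invariant denoiser attains the MMSE only if the MMSE is zero. Indeed, if $f^*_j$ does not depend on $x_j$, then
\[
0=\E[(y_j-f_j^*)x_j]=\E[(y_j-f_j^*)y_j]=\E(y_j-f_j^*)^2 .
\]
The \textit{Noise2Same} bound has slack that does not shrink with more data. For example, take the identity map, pixels of unit variance, noise variance $\sigma^2<1$, and independent replacement values. The two sides of~\cite[Theorem~1]{n2same} are then $2m\sigma^2$ and at least $2m$. For Gaussian noise of unknown variance $\sigma^2$, \textit{UNSURE} has per-pixel loss $e/(1-e/\sigma^2)$, where $e$ is the per-pixel MMSE~\cite{unsure}. This exceeds $e$ whenever $e>0$.

These methods do not assume redundancy, but their gaps persist when it is present. Theorem~\ref{t:bound} shows that on redundant images the gaps can be removed.

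\section{Conclusion and Future Work}

For bounded images and regular noise, we determined the amount of polynomial redundancy that guarantees that self-supervised denoising can match supervised denoising. Rules of order $d$ must fill holes of $d+1$ pixels. At this threshold, minimizing a self-supervised bound recovers the MMSE denoiser.

Several questions remain. The constants in Theorem~\ref{t:bound} are not explicit and may depend badly on $m$, and the exponent is not explicit when the rules are unknown. We have not developed or tested a neural implementation. Our noise class also excludes spatial correlation and, for continuous intensities, non-polynomial conditional moments.

\section*{Broader Impact}

The results suggest that slight oversampling could replace noise calibration in instruments for which clean or repeated acquisitions are unavailable. They also indicate a risk. Fine structure that violates the assumed redundancy can be mistaken for noise and removed, so the assumption should be justified by the physics of the acquisition.

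\appendix

\section{Proofs of Theorems~\ref{t:id} and~\ref{t:eq}}\label{a:1}

We write $\ad_UV=[U,V]=UV-VU$. The first lemma shows that the other pixels detect every nonzero element of $\cA_j$.

\begin{lemma}\label{l:test}
Suppose that the noise is regular and $y_j=q(\y)$ almost surely for a polynomial $q$ free of $t_j$. Then $T_ju=0$ if and only if $\mom{u(t_j)G}=0$ for all polynomials $G$ free of $t_j$.
\end{lemma}

\begin{proof}
By~\eqref{e:fact}, $\mom{u(t_j)G}=\E[T_ju\cdot TG]$, which gives one direction. For the other, write $T_ju=g(y_j)$ and take $G=\bar g(q(A))1$, where $\bar g$ has the conjugate coefficients. This $G$ is free of $t_j$, and $TG=\overline{g(y_j)}$ by~\eqref{e:calc}. Hence $\mom{u(t_j)G}=\E|g(y_j)|^2$.
\end{proof}

The next lemma is where the threshold $d+1$ enters.

\begin{lemma}\label{l:ad}
Let $(A,q)$ and $(\hat A,\hat q)$ be any two solutions of~\eqref{e:inv}, and let $n=\binom{m-1}{d}$. Then $\mom{(\ad_{A_j}^n\hat A_j)F}=0$ for all $j$ and $F$.
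\end{lemma}

\begin{proof}
Let $J_1,\dots,J_n$ be the sets of size $d+1$ that contain $j$. Put
\[
S_i=A_j-q_{j,J_i}(A),\qquad S=S_1\cdots S_n .
\]
The $S_i$ commute with one another, and $\mom{S_iG}=0$ for every polynomial $G$.

Let $W$ be a monomial of $\hat q_{j,J_1}(\hat A)$. It acts on at most $d$ variables, none of which is $t_j$. Their indices therefore lie in $J_i\setminus\{j\}$ for some $i$. The operator $S_i$ acts on none of these variables, so it commutes with $W$. Thus
\[
\mom{WSF}=\Big\langle S_i\,W\prod_{l\ne i}S_l\,F\Big\rangle=0 .
\]
Summing over the monomials and using~\eqref{e:inv} for $(\hat A,\hat q)$, we obtain $\mom{\hat A_jSF}=0$.

Now let $V$ be any operator acting on $t_j$ alone. It commutes with $q_{j,J_i}(A)$, so $VS_i=S_iV-\ad_{A_j}V$. Hence $\mom{VS_iG}=-\mom{(\ad_{A_j}V)G}$ for all $G$. The operator $\ad_{A_j}V$ again acts on $t_j$ alone. Applying this identity $n$ times gives
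\[
0=\mom{\hat A_jSF}=(-1)^n\mom{(\ad^n_{A_j}\hat A_j)F}.\qedhere
\]
\end{proof}

The last lemma concerns a single pixel.

\begin{lemma}\label{l:rigid}
Let $\mu$ be a compactly supported probability measure on $\R$, let $\cA$ be $\cP$ modulo equality $\mu$-almost everywhere, and let $M$ be multiplication by $t$ on $\cA$. Suppose that a linear operator $B$ on $\cA$ satisfies, for some $n\ge1$ and $K<\infty$,
\begin{equation}\label{e:three}
\ad_M^nB=0,\qquad \ad_B^nM=0,\qquad \Big|\int Bg\,d\mu\Big|\le K\int|g|\,d\mu\quad\text{for all }g\in\cA .
\end{equation}
Then $B$ is multiplication by $B1$.
\end{lemma}

\begin{proof}
If $\mu$ has finite support, use the basis of indicators of its atoms. The entry of $\ad_M^nB$ at atoms $(a,b)$ is $(a-b)^nB_{ab}$. Hence $B$ is diagonal, as required.

Suppose that the support is infinite, so that $\cA=\cP$. Every linear operator on $\cP$ has a unique expansion $\sum_{i\ge0}c_i\partial^i$ with $c_i\in\cP$, found recursively from its values on $1,t,t^2,\dots$. Since $\ad_M(c_i\partial^i)=-i\,c_i\partial^{i-1}$, the first condition in~\eqref{e:three} makes the expansion of $B$ finite. Assume for a contradiction that $B$ has order $r\ge1$, with leading coefficient $c\ne0$.

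\emph{Step 1: $c$ has at most one distinct root.}
If $V=g\partial^p+(\text{lower order})$, then $[B,V]$ has order at most $r+p-1$, and its coefficient at that order is $rcg'-pc'g$. Therefore $\ad_B^kM$ has order at most $k(r-1)$, and its coefficient $g_k$ at that order satisfies
\[
g_0=t,\qquad g_{k+1}=rcg_k'-k(r-1)c'g_k .
\]
On a complex disc where $c\neq0$, choose an analytic $\rho$ with $\rho^r=c$. For $g=\rho^p\phi$ we have $rcg'-pc'g=r\rho^{r+p}\phi'$. By induction,
\[
g_k=r^k\rho^{k(r-1)}(\rho\partial)^kt .
\]
The second condition in~\eqref{e:three} gives $g_n=0$, so $(\rho\partial)^nt=0$.

Let $\pi$ be a local solution of $\pi'=\rho(\pi)$ starting at the center of the disc. It is nonconstant, and $\pi^{(n)}=((\rho\partial)^nt)\circ\pi=0$. Hence $\pi$ is a polynomial of some degree $\ell\ge1$, and
\[
(\pi')^r=c\circ\pi
\]
holds as an identity of polynomials. If $c(\lambda)=0$, then every root of $\pi-\lambda$ is a root of $\pi'$, and so has multiplicity at least two. It follows that $\pi'$ has at least $\ell/2$ zeros in $\pi^{-1}(\lambda)$, counted with multiplicity. Two distinct roots of $c$ would give at least $\ell$ zeros of $\pi'$, which has degree $\ell-1$.

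\emph{Step 2: $c$ vanishes at both ends of the support.}
Let $a<b$ be the smallest and largest points of the support. Polynomials are dense in $C^r[a,b]$, so the inequality in~\eqref{e:three} extends to all $g\in C^r[a,b]$. Suppose that $c(a)\ne0$, and fix $\varepsilon_0\in(0,b-a)$ such that $c$ has no zero in $[a,a+\varepsilon_0]$.

For $0<\varepsilon<\varepsilon_0$, put $\phi(t)=(a+\varepsilon-t)_+$. Let $g=0$ on $[a+\varepsilon,b]$. On $[a,a+\varepsilon]$, let $g$ solve $Bg=\phi$ with $g,g',\dots,g^{(r-1)}$ vanishing at $a+\varepsilon$. Since $\phi(a+\varepsilon)=0$, we have $g\in C^r[a,b]$ and $Bg=\phi$ on $[a,b]$. Variation of constants gives
\[
g(t)=\int_t^{a+\varepsilon}\Gamma(t,s)\phi(s)\,ds\qquad(a\le t\le a+\varepsilon),
\]
where the kernel $\Gamma$ does not depend on $\varepsilon$ and is bounded by some $C$ on $[a,a+\varepsilon_0]^2$. Since $\phi$ is nonincreasing, $|g|\le C\varepsilon\phi$ on $[a,b]$. Therefore
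\[
\int\phi\,d\mu=\int Bg\,d\mu\le KC\varepsilon\int\phi\,d\mu .
\]
The integral of $\phi$ is positive because $a$ lies in the support. This is a contradiction for small $\varepsilon$, so $c(a)=0$. By symmetry, $c(b)=0$.

The two steps are incompatible. Hence $B$ has order zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:eq}]
Fix $j$, and write $\hat q$ for any one of the polynomials $\hat q_{j,J}$. For $u\in\cP$ and $G$ free of $t_j$, Equation~\eqref{e:inv} with $F=u(t_j)G$ reads
\begin{equation}\label{e:move}
\mom{(\hat A_ju)(t_j)\,G}=\mom{u(t_j)\cdot\hat q(\hat A)G}.
\end{equation}
The polynomial $\hat q(\hat A)G$ is free of $t_j$. By Lemma~\ref{l:test}, $T_ju=0$ thus implies $T_j\hat A_ju=0$. Since $T_j$ is onto $\cA_j$, there is a linear operator $B$ on $\cA_j$ with
\[
T_j\hat A_j=BT_j,\qquad B1=T_jt=y_j .
\]
Also $T_jA_j=MT_j$, where $M$ is multiplication by $y_j$.

We check~\eqref{e:three} for the law $\mu$ of $y_j$. Lemma~\ref{l:ad} with $F=u(t_j)G$, followed by Lemma~\ref{l:test}, gives $T_j(\ad_{A_j}^n\hat A_j)=0$. The left side equals $(\ad_M^nB)T_j$, so $\ad_M^nB=0$. Exchanging the two solutions in Lemma~\ref{l:ad} gives $\ad_B^nM=0$ in the same way. Finally, for $g=T_ju$, Equation~\eqref{e:move} with $G=1$ gives
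\[
\E[Bg]=\E\big[g\cdot T(\hat q(\hat A)1)\big].
\]
By~\eqref{e:fact} and regularity, $T(\hat q(\hat A)1)$ is a polynomial in $\y$. It is bounded because $\y$ is bounded, and this proves the inequality in~\eqref{e:three}.

Lemma~\ref{l:rigid} now gives $B=M$, which is~\eqref{e:stein} for $\hat A_j$.
\end{proof}

We note for later use that this proof relies on conditional independence only through~\eqref{e:fact}.

\begin{proof}[Proof of Theorem~\ref{t:id}]
Let $(\x,\y)$ be a model with $\y$ bounded, and let $(\x',\y')$ be the other one. The operators $A'$ and rules $q'$ of the second model solve~\eqref{e:inv}, and these equations depend only on the common noisy law. By Theorem~\ref{t:eq}, the $A_j'$ are Stein operators for both models. Equation~\eqref{e:calc} then gives
\[
\E g(\y)=\mom{g(A')1}=\E g(\y')
\]
for all polynomials $g$. A compactly supported law is determined by its moments, so $\y$ and $\y'$ have the same law.

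In particular, a rule $q=q_{j,J}$ for $\y$ is also a rule for $\y'$. The polynomial $G_k=q(A')^k1$ is free of $t_j$, and its conditional mean in each model is the $k$th power of the $j$th clean pixel. For bounded measurable $\phi$, conditional independence gives
\[
\E[y_j^k\phi(x_j)]=\E[G_k(\x)\phi(x_j)]=\E[G_k(\x')\phi(x'_j)]=\E[(y_j')^k\phi(x_j')].
\]
Since the clean pixels are bounded, $(x_j,y_j)$ and $(x_j',y_j')$ have the same law. The models therefore have the same prior and the same channel at every pixel, so their joint laws agree.
\end{proof}

\section{Proof of Theorem~\ref{t:sharp}}\label{a:2}

\begin{proof}
(a) Let $\F$ be a finite field of characteristic two with $|\F|\ge2d$, and let $\chi(a)=(-1)^{\operatorname{Tr}a}$. Let $\cC\subset\F^{2d}$ be a Reed--Solomon code of dimension $d$. In both $\cC$ and its dual $\cC^\perp$, any $d$ coordinates take all possible values and determine the codeword~\cite[Ch.~11]{ms}.

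Define measures on $\F$ as follows. For $a\ne0$, let $\kappa_a$ be the unit mass at $a$. Let $\kappa_0$ be the unit mass at $0$ plus counting measure. Put
\[
\kappa_b'=\sum_a\chi(ab)\kappa_a,\qquad\text{so that}\qquad\kappa_b'(\xi)=1+\chi(b\xi)\ge0 .
\]
Both families are bases of $\R^{\F}$, because the first is a basis and the character matrix is invertible. Orthogonality of characters gives
\begin{equation}\label{e:mac}
\sum_{\bm b\in\cC^\perp}\bigotimes_j\kappa'_{b_j}=|\cC^\perp|\sum_{\bm a\in\cC}\bigotimes_j\kappa_{a_j}.
\end{equation}
Choose an injection $\iota:\F\to\R$ that has distinct means under any two distinct probability measures obtained by normalizing members of the two families. This only requires avoiding finitely many hyperplanes.

In the first model, draw $\bm a\in\cC$ with probability proportional to $\prod_j\kappa_{a_j}(\F)$. Draw the $\xi_j$ independently from the normalized $\kappa_{a_j}$, and set $x_j=\iota(\xi_j)$ and $y_j=\E[x_j|a_j]$. Define the second model in the same way from $\cC^\perp$ and $\kappa'$. By~\eqref{e:mac}, the noisy laws agree.

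In each model, gray levels correspond bijectively to symbols. The noise is regular, since its laws are linearly independent and all functions on a finite set are polynomials. Any $d$ clean pixels are functions of the other $d$, and hence polynomials of order at most $d$ in them. Both images are thus $(d,d)$-redundant.

Suppose that the MMSE denoisers agree. Then $\mom{A_jF}=\E[f_j^*(\x)F(\x)]=\mom{A_j'F}$ for all $F$. Lemma~\ref{l:test} gives $T_jA_j'=T_jA_j$, so $A_j'$ is a Stein operator for both models. Hence $y_j$ and $y_j'$ have the same moments and the same law. However, for $a\neq0$ the value $\iota(a)$ is a gray level of the first model only, because every $\kappa_b'$ has positive mass at $0$. This is a contradiction.

(b) Take distinct positive vectors $\bm a,\bm b\in\R^m$ with the same sum $s$. Let $\bm Z\sim\mathrm{Dirichlet}(\bm a)$ and $G_j\sim\mathrm{Gamma}(b_j,1)$ be independent, and put
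\[
y_j=b_jZ_j,\qquad x_j=y_j\,G_j/b_j .
\]
The constraint $\sum_jy_j/b_j=1$ gives $(1,1)$-redundancy. For purely imaginary $p_j$,
\[
\E\prod_jx_j^{p_j}=\frac{\Gamma(s)}{\Gamma(s+\sum_jp_j)}\prod_j\frac{\Gamma(a_j+p_j)\Gamma(b_j+p_j)}{\Gamma(a_j)\Gamma(b_j)} .
\]
Exchanging $\bm a$ and $\bm b$ therefore preserves the law of $\x$. It changes
\[
\E[x_jf_j^*(\x)]=\E y_j^2=\frac{b_j^2a_j(a_j+1)}{s(s+1)}
\]
whenever $a_j\ne b_j$, so it changes $f^*$.

(c) Let $\bm Z\sim N(0,I_2)$ and let $O$ be the rotation by $45^\circ$. Take $\y=(2\bm Z,O\bm Z)$ with noise variances $(1,1,4,4)$, and $\y'=(\bm Z,2O\bm Z)$ with noise variances $(4,4,1,1)$. In each model any two clean pixels determine $\bm Z$ linearly. Both noisy images are centered Gaussian with covariance
$\left(\begin{smallmatrix}5I&2O^\top\\2O&5I\end{smallmatrix}\right)$.
The quantity $\E[x_1f_1^*(\x)]$ equals $4$ in the first model and $1$ in the second.

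(d) Let $\y=(Z,\dots,Z)$ with $Z\in[0,1]$, and let $x_j\sim\mathrm{Bernoulli}(Z)$. The law of $\x$ depends only on the first $m$ moments of $Z$, whereas $f_j^*(1,\dots,1)=\E Z^{m+1}/\E Z^m$. Compare the uniform density with $1+P_{m+1}(2t-1)$, where $P_{m+1}$ is the Legendre polynomial. These densities have the same first $m$ moments and different moments of order $m+1$.
\end{proof}

\section{Proof of Theorem~\ref{t:bound}}\label{a:3}

We use the Nullstellensatz in countably many variables~\cite{lang}: if a polynomial in $\mathbb C[\theta_1,\theta_2,\dots]$ vanishes at every common complex zero of a family of polynomials in this ring, then some power of it lies in the ideal generated by the family.

\begin{proof}
Let $z^*$ be the true moments and $\theta^*$ the true coefficients. By Chebyshev's inequality, $z^*_\beta$ violates~\eqref{e:conf} with probability at most $w_\beta\alpha$. We work on the event that no violation occurs, which has probability at least $1-\alpha$.

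(a) By~\eqref{e:calc} and the Cauchy--Schwarz inequality,
\[
\big|\mom{(A_j-q_{j,J}(A))t^\beta}\big|=\big|\E[(y_j-q_{j,J}(\y_{J^c}))\,\x^\beta]\big|\le\delta v_\beta .
\]
Thus $(\theta^*,z^*)\in\Theta_N$, and~\eqref{e:risk} gives $\mathcal R(f)\le\cU_N(f)$.

\emph{A reduction for (b) and (c).} Put $\eta=(\alpha N)^{-1/2}$. Every $(\theta,z)\in\Theta_N$ satisfies
\begin{equation}\label{e:close}
|z_\beta-z_\beta^*|\le2v_\beta w_\beta^{-1/2}\eta .
\end{equation}
For $\deg f\le k$, the objective in~\eqref{e:loss} is linear in finitely many $z_\beta$, with coefficients of size $O(1+|f|^2)$. Replacing $z$ by $z^*$ therefore changes it by $O((1+|f|^2)\eta)$. After this replacement, it exceeds $\mathcal R(f)$ by
\[
\sum_j\big(p_{j,t_j}(\theta)-2p_{j,f_j}(\theta)\big),\qquad\text{where}\qquad p_{j,F}(\theta)=\mom{\hat A_jF}-\E[y_jF(\x)].
\]
Since $p_{j,F}$ is linear in $F$, it suffices to bound $p=p_{j,F}$ on $\Theta_N$ for each fixed $j$ and each fixed monomial $F$.

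(b) Let $e_1(\theta,z),e_2(\theta,z),\dots$ list the residuals $\mom{(\hat A_j-\hat q_{j,J}(\hat A))t^\beta}_z$ over all $j,J,\beta$. Each is a polynomial in finitely many variables and is linear in $z$. Every common complex zero of the $e_i(\cdot,z^*)$ is a candidate solving~\eqref{e:inv}, so $p$ vanishes there by Theorem~\ref{t:eq}. The Nullstellensatz gives integers $s,L\ge1$ and polynomials $\psi_i$ with
\begin{equation}\label{e:null}
p(\theta)^s=\sum_{i=1}^L\psi_i(\theta)\,e_i(\theta,z^*).
\end{equation}
For large $N$, the constraints~\eqref{e:feas} include $e_i(\theta,z)=0$ for all $i\le L$. By~\eqref{e:close} and the size bounds, $|e_i(\theta,z^*)|=O(\eta)$ and $|\psi_i(\theta)|=O(1)$ on $\Theta_N$. Hence $|p(\theta)|=O(\eta^{1/s})$. Taking the largest $s$ over the finitely many pairs $(j,F)$ needed gives $\gamma=1/(2s)$.

If the rules are fixed and affine, then $p$ and the $e_i(\cdot,z^*)$ are linear forms in $\theta-\theta^*$, each involving finitely many coordinates. The algebraic dual of the space of such forms is the space of all sequences. If $p$ were outside the span of the $e_i$, some sequence would therefore annihilate every $e_i$ but not $p$, contradicting Theorem~\ref{t:eq}. So~\eqref{e:null} holds with $s=1$, and $\gamma=1/2$.

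(c) We claim that $\sup_{\Theta_N}|p|\to0$ uniformly over the class as $\delta\to0$ and $\alpha N\to\infty$. Otherwise there is a sequence of models and feasible pairs $(\theta,z)$, satisfying~\eqref{e:close}, along which $\delta\to0$, $\alpha N\to\infty$, and $|p(\theta)|$ stays bounded away from zero.

By the size bounds, we can pass to a subsequence along which the laws of $(\x,\y)$ converge weakly and in all moments. We can also arrange that $\theta$, $\theta^*$, and the polynomials $\tau_{j,k}$ representing $T_jt^k$ converge coefficientwise. The identities
\[
\E[\x^\beta g(\y)]=\E\Big[g(\y)\prod_j\tau_{j,\beta_j}(y_j)\Big],\qquad
\E\big|T_jA_jt^k-y_jT_jt^k\big|^2=0,
\]
for all polynomials $g$, pass to the limit. Since $\y\in[0,1]^m$, the limit law satisfies~\eqref{e:fact} and~\eqref{e:stein}. Its noise is regular, because its conditional moments are polynomials and $T_jA_j^k1=y_j^k$. Its inpainting rules are exact, because $\delta\to0$.

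By~\eqref{e:feas} and~\eqref{e:close}, the limit of $\theta$ solves~\eqref{e:inv} for the limit law. The proof of Theorem~\ref{t:eq} applies to this law and gives $p(\theta)\to0$, a contradiction.

\emph{Convergence to the MMSE.} Under an exponential moment, polynomials are dense in $L^2$ of the law of $\x$. Given $\varepsilon>0$, we can thus choose a polynomial denoiser $f$ with $\mathcal R(f)\le\mathcal R(f^*)+\varepsilon$. For large $N$, parts (a) and (b) give, with probability at least $1-\alpha_N$,
\[
\mathcal R(f^*)\le\mathcal R(\hat f_N)\le\cU_N(\hat f_N)\le\cU_N(f)+\frac1N\le\mathcal R(f^*)+\varepsilon+o(1).
\]
Since $\alpha_N\to0$ and $\varepsilon$ is arbitrary, $\mathcal R(\hat f_N)\to\mathcal R(f^*)$ in probability.
\end{proof}

\end{document}
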